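# Learning Transition Templates from Few Visits: Tight Limits of Pooling in Multi-task RL

Claude

*Autonomous unpublished manuscript*

## Abstract

TempLe (Sun, Yin and Huang 2021) transfers knowledge between tasks by pooling the sorted transition counts of many state-action pairs. It visits each pair $\tilde O(\omega^{-2})$ times before pooling, where $\omega$ is the smaller of its template gap and its ranking gap. We determine how far this number can be reduced by any method. With unlimited pairs, $\Theta(\omega^{-5/4})$ visits per pair are necessary and sufficient to recover the library of templates. With $N$ pairs, locating the library to within $\omega/4$ takes
$$\tilde\Theta\big(\min\{\omega^{-2},\ \omega^{-5/4}+\omega^{-5/2}/\log N\}\big)$$
visits, so TempLe's threshold is nearly optimal until $N$ is exponential in $\omega^{-1/2}$. Without gaps, unlimited pooling reduces the error from $m$ visits per pair from $m^{-1/2}$ to $\tilde\Theta(m^{-3/4})$. None of these bounds depends on the number of states. The threshold $\omega^{-5/4}$ also decides whether past tasks can make the sample cost of a new task independent of the desired accuracy.

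## 1 Introduction

*Multi-task reinforcement learning* reuses experience from earlier tasks to solve later ones. Sun, Yin and Huang (2021) propose to reuse *transition templates*, which are transition probability vectors sorted in decreasing order. Sorting discards the names of states, so tasks of different sizes can share templates.

Their method, TempLe, first visits each state-action (s-a) pair $m_s=\tilde O(\omega^{-2})$ times to recognize its template, and then pools pairs with the same template. Their guarantee assumes that every task is long enough for this. Three questions remain. *(1) Short tasks.* Can templates be learned when no pair is visited often enough to be recognized? *(2) Number of tasks.* How many more pairs compensate for fewer visits? *(3) No gaps.* What does pooling achieve when templates vary continuously?

A slippery maze shows why $m_s$ need not be the answer. Suppose every move leads to one of two cells, with the same unknown template $(g_1,g_2)$. If $g_1=1/2$, averaging the sorted frequencies from $m$ visits estimates $g_1$ as $1/2+\Theta(m^{-1/2})$, however many pairs are pooled. Yet two visits per pair suffice: they end in the same cell with probability $g_1^2+g_2^2$, which determines the template. We find how much such indirect information is worth for arbitrary libraries on arbitrary state spaces.

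**Summary of Contributions:** **(1)** We determine the minimax error of learning a library from $N$ pairs with $m$ visits each, for every ranking gap, up to a factor $\log^2m$. **(2)** We show that exact recovery has threshold $\Theta(\omega^{-5/4})$, with no logarithmic loss, and we separate the roles of the two gaps. **(3)** We show that this threshold governs transfer to a new task.

## 2 Related Work

**Pooling up to Permutation.** Asadi et al. (2019) and Sun, Yin and Huang (2021) cluster pairs by their sorted empirical distributions. Maillard and Talebi (2024) sharpen confidence sets for distributions that share one template. The guaranteed gains in these works begin once individual pairs have enough samples to be matched. Han, Jiao and Weissman (2018) estimate one sorted distribution from one long sample.

**Mixtures from Grouped Samples.** A mixture of $G$ labeled distributions is identifiable from groups of $2G-1$ samples (Rabani, Schulman and Swamy 2014; Vandermeulen and Scott 2015). Li et al. (2015) learn arbitrary labeled mixtures with group size polynomial in their dimension. For populations of coins, Tian, Kong and Valiant (2017) and Vinayak et al. (2019) obtain the rate $\max\{1/m,(m\log N)^{-1/2}\}$ over a wide range of $m$. Sorted counts of all sample sizes determine a mixture of templates (Kingman 1978), and our results quantify that theorem at a fixed sample size.

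**Comparison with Known Bounds.** To our knowledge, the best bounds valid for every number of states came from the plug-in estimator and from the coin problem. They leave the error of unlimited pooling between $m^{-1}$ and $m^{-1/2}$, and the recovery threshold between $\omega^{-1}$ and $\tilde O(\omega^{-2})$. Neither end is tight.

**Sources of Our Techniques.** The lower bound combines local moment matching, as in Vinayak et al. (2019), with a counting argument akin to that of Regev and Vijayaraghavan (2017). Bachmayr et al. (2024) also use partition counts in symmetric polynomial approximation. The upper bound borrows Jackson kernels, signed sampling (Pashayan, Wallman and Bartlett 2015), the polynomials of amplitude amplification (Brassard et al. 2002), and random halving from quantile sketches (Agarwal et al. 2012). Exact recovery uses a sum-of-squares certificate, as in Prony's method (Kunis et al. 2016).

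## 3 Preliminaries and Notations

**Templates.** For a finite non-negative vector $y$, let $y^\downarrow$ list its entries in non-increasing order, followed by zeros. We write $\|\cdot\|$ for the $\ell_2$ norm. Sorting does not increase $\ell_2$ or $\ell_\infty$ distances. A *template* is $y^\downarrow$ for a probability vector $y$. Rewards are treated as known.

**Definition 1 (Libraries and Gaps).** A template $g$ has *ranking gap* $\nu\ge0$ if every difference $g_i-g_{i+1}$ is zero or at least $\nu$. The set of such templates is $\nabla_\nu$. A *library* is a finitely supported probability measure on templates. It has *template gap* $\tau$ if its atoms are at pairwise distance at least $\tau$.

Sun et al. also allow near-ties whose size vanishes with the target accuracy. Definition 1 is the limiting case, and our lower bounds hold under either convention. For $\nu>0$, a template in $\nabla_\nu$ has at most $1/\nu$ positive entries and at most $r=\lfloor\sqrt{2/\nu}\rfloor$ distinct positive values.

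**Minimax Error.** There are $N$ s-a pairs, with unknown transition vectors $y^1,\dots,y^N$ on arbitrary finite state spaces. The learner sees $m$ independent next states from each. It estimates the library $\mu=\frac1N\sum_j\delta_{(y^j)^\downarrow}$ in the Wasserstein-1 distance $W$ with ground metric $\|\cdot\|$. Let $R(m,N,\nu)$ be the minimax expected error when all templates lie in $\nabla_\nu$.

**Recovery Threshold.** Let $\mathcal L_m(\mu)$ be the law of the sorted counts of $m$ samples from a template drawn from $\mu$. This is what unlimited pooling reveals. For $\tau,\nu>0$, let $m^*(\tau,\nu)$ be the least $m$ for which $\mathcal L_m$ is injective on libraries in $\nabla_\nu$ with template gap $\tau$.

The probability of each sorted count vector is a positive multiple of a monomial symmetric polynomial of degree $m$. Since the entries of a template sum to one,

$$\mathcal L_m(\mu)=\mathcal L_m(\mu')\iff \textstyle\int P\,d\mu=\int P\,d\mu'\ \text{ for all symmetric polynomials $P$ of degree at most $m$.}\tag{1}$$

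Throughout, gaps are at most $1/200$, logarithms are natural, $\ell=\lceil\log m\rceil$, and $c,C$ are positive absolute constants that may change between lines.

## 4 Learning with Few Visits

Pooling estimates the mean of any statistic of $m$ samples, including statistics that take negative values. We therefore attach a *signed* measure to each pair. Its mean is close to the law of an estimator more accurate than $m$ samples would allow.

### 4.1 Signed Rules

**Definition 2 (Signed Rule).** A signed rule maps samples from $y$ to a signed measure $K$. It has *weight* $B$ if the total variation norm satisfies $\|K\|_1\le B$ for all samples. It *simulates* a random output with law $Q_y$, with *error* $\delta$, if $\|\mathbb E_yK-Q_y\|_1\le\delta$ for all $y$.

Any internal randomness is averaged into $K$. Post-processing increases neither weight nor error.

Signed rules also compose. Suppose a procedure makes $L$ adaptive calls, each of which can be simulated with weight $B$ and error $\delta$. Compose the signed kernels, using fresh samples for each call. The weights multiply, and by independence the mean is the composition of the means. Telescoping shows that the procedure is simulated with weight $B^L$ and error $(1+\delta)^L-1$.

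### 4.2 Estimating a Template by Thinning

**Definition 3 (Probe).** An $\alpha$-probe takes a set $I$ of states and $q\in(0,1]$, and returns a random $z\in[0,1]^I$. Whenever $y(I):=\sum_{i\in I}y_i\le q$, it satisfies $z_i\le y_i\le z_i+\alpha\sqrt q$ for all $i\in I$.

Probes are more accurate on lighter sets. A template does not record which state has which probability, so one state can stand in for another of nearly equal probability. Algorithm 1 uses this to halve the mass repeatedly.

> **Algorithm 1: Template Thinning**
>
> **Input:** an $\alpha$-probe with $\alpha\le1/2$.
>
> 1. Let $I_0$ be all states. Set $L=\lceil\log_2(1/\alpha)\rceil$, $q_l=\min\{1,2^{1-l}\}$ and $\sigma_l=\alpha2^{(1-l)/2}$.
> 2. For $l=0,\dots,L-1$:
>    - Probe $(I_l,q_l)$ and put state $i$ in bin $\lfloor z_i/\sigma_l\rfloor$.
>    - Split each bin into couples and at most one leftover state.
>    - For each leftover $i$, record $2^l$ copies of $z_i$.
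>    - Keep one member of each couple, by independent fair coins, to form $I_{l+1}$.
> 3. Probe $(I_L,q_L)$ and record $2^L$ copies of each $z_i$.
>
> **Output:** the recorded values, sorted.

To learn a library, we simulate this algorithm on each pair, round its output to a finite net, average the signed measures, and take the nearest probability measure. When the ranking gap is large, we replace thinning by averaging over tied entries.

## 5 Theoretical Analysis

**Theorem 4 (Minimax Error of Pooling).** *For $m,N\ge2$ and $\nu\ge0$, let*
$$\lambda=\min\{m,\lceil\log N\rceil\},\qquad d=\sqrt{m\lambda},\qquad \rho=\min\Big\{\frac1{\sqrt m},\ \frac1{d^{3/4}},\ \frac1{\nu^{1/4}d}\Big\}.$$
*Then*
$$c\rho\le R(m,N,\nu)\le C\rho\log^2m.$$
*The lower bound holds even for libraries with template gap $c\rho$ and, if $\lambda\ge1000$, with at most $N^{0.01}$ distinct templates.*

**Remark.** (1) Without gaps, $\rho$ stays at $m^{-1/2}$ until $\log N\approx m^{1/3}$. It then falls as $(m\log N)^{-3/8}$ and stops at $m^{-3/4}$.

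(2) The proof bounds the error below by $3/8$ of the template gap. When both gaps are $\omega$, the visits needed for error $\omega/4$ are therefore as follows, up to powers of $\log(1/\omega)$.

| Number of pairs | Visits per pair |
|---|---|
| $\log N\le\omega^{-1/2}$ | $\omega^{-2}$ |
| $\omega^{-1/2}\le\log N\le\omega^{-5/4}$ | $\omega^{-5/2}/\log N$ |
| $\log N\ge\omega^{-5/4}$ | $\omega^{-5/4}$ |

**Proof Sketch.** We place more separated templates in a small region than the dimension of the relevant symmetric polynomials of degree $\lambda$. A linear dependence gives two disjoint libraries that are hard to distinguish. For the upper bound, we simulate probes with $\alpha=\tilde O(1/d)$ and show that thinning has error $\tilde O(\alpha^{3/4})$. Full proofs are in the appendix.

**Comparison with TempLe.** In the first row of the table, no method improves substantially on $m_s$. This holds even if templates are heavily shared and the learner never has to recognize an individual pair.

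**Theorem 5 (Threshold for Exact Recovery).** *We have $m^*(\omega,\omega)=\Theta(\omega^{-5/4})$. More generally, with $H=\min\{\tau^{-4/3},\nu^{-1/4}\tau^{-1}\}$,*
$$c\big(\nu^{-1/2}+H\big)\le m^*(\tau,\nu)\le C\big(\nu^{-1/2}+H\log^3(1/\tau)\big).$$

**Remark.** TempLe depends on the gaps only through $\min\{\tau,\nu\}$, but their effects differ. At constant template gap, the threshold is $\Theta(\nu^{-1/2})$, whereas $m_s=\tilde O(\nu^{-2})$.

**Proof Sketch.** A simulated estimator that usually names the right template yields interpolating polynomials for the library. A sum of squares built from them certifies the library's support exactly.

**Transfer to a New Task.** Let $\mathcal C(\omega,w)$ be the libraries with both gaps $\omega$ and all atom weights at least $w$. A learner sees $m$ samples from each of $N$ source pairs, whose templates are drawn independently from an unknown $\mu\in\mathcal C(\omega,w)$. It then gets a generative model of a target MDP with $S$ states, $A$ actions, discount $\gamma\in[1/2,1)$ and known rewards in $[0,1]$. All target templates are atoms of $\mu$.

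**Corollary 6 (Transfer from Short Tasks).**

*(a) Let $m\ge C\omega^{-5/4}$. For all $w,\epsilon,\delta,\gamma$ and all sufficiently large $N$, $O(SA\omega^{-2}\log(2SA/\delta))$ target samples give an $\epsilon$-optimal policy with probability $1-\delta$.*

*(b) Let $1\le m\le c\omega^{-5/4}$. There is $w>0$ such that, for every $N$ and whenever $\epsilon(1-\gamma)\le1/120$, finding an $\epsilon$-optimal policy with probability $3/4$ requires $\Omega(\epsilon^{-2}(1-\gamma)^{-2})$ target samples in the worst case. This holds already for $S=4$ and $A=2$.*

## 6 Conclusion and Discussion

Pooling can lower the visits needed to learn a template library from $\omega^{-2}$ to $\omega^{-5/4}$ and no further, and the saving requires exponentially many pairs. These results concern learning the library and reusing it. They do not bound mistakes during exploration.

Our estimators are not computationally efficient, and Corollary 6(a) gives no explicit $N$. The libraries that force $\omega^{-5/4}$ are large. The threshold for a prescribed small number of templates is not determined here, nor is the need for the factor $\log^2m$.

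# Appendix

## A The Hard Libraries

**Lemma 7.** *Let $k\le\lambda\le m$ be positive integers with $k^4\le m\lambda$. There is a set $X\subset\nabla_{1/(100k^2)}$ with $|X|\le1+(5e\lambda/k)^k$ and the following properties.*

1. *Each member has $k+1$ positive entries, all distinct, and the largest lies in $[7/8,15/16]$. Pairwise distances are at least $c\sqrt{k/(m\lambda)}$.*
2. *There are two priors on transition vectors, with templates in disjoint sets $X_+,X_-\subset X$, under which the laws $P_\pm$ of $m$ samples satisfy $\|P_+-P_-\|_1\le e^{-\lambda}/2$.*
3. *If $\lambda=m$, then $P_+=P_-$, and $|X|$ exceeds the dimension of the symmetric polynomials of degree at most $m$ in $k$ variables.*

*Proof.* **Construction.** Put $a=\sqrt{\lambda/m}$ and $b=\lceil ka\rceil\le k$. Split $\{1,\dots,k\}$ into $t$ consecutive blocks with sizes $b_j\in[b,2b-1]$. Then $t\le1/a$ and $kb\le k^2a+k\le2\lambda$.

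Let $M=\lceil120\lambda/k\rceil$. For each $z\in\{0,\dots,M-1\}^k$ that is non-increasing within blocks, define
$$y_i=\frac1{16k}+\frac1{100}\Big[\frac{k-i}{k^2}+\frac ak\Big(t-j+\frac{z_i}M\Big)\Big]\quad(i\text{ in block }j),\qquad y_0=1-\sum_{i=1}^ky_i.$$
The bracket lies in $[0,2/k]$ and falls by at least $1/k^2$ from each index to the next. So $y_i\in[\frac1{16k},\frac1{8k}]$ for $i\ge1$, and $y$ has the stated shape and ranking gap.

**Counting templates.** There are at least $M^k/\prod_jb_j!$ choices of $z$. An integer vector of norm at most $\sqrt k$ has $\ell_1$ norm at most $k$, so there are at most $2^k\binom{2k}k\le8^k$ of them. Greedy selection gives at least
$$(15\lambda/k)^k\Big/\prod_jb_j!$$
choices of $z$ at pairwise distance more than $\sqrt k$. Their templates are at distance at least $a\sqrt k/(100kM)\ge c\sqrt{k/(m\lambda)}$.

**Counting polynomials.** Let $V$ be the polynomials in $y_1,\dots,y_k$ of degree at most $\lambda$ that are invariant under permutations within blocks. It is spanned by products of the power sums of degrees $1,\dots,b_j$ in each block $j$. Put $s=k/\lambda$, so that $sb_j\le4$. The generating function of these products, with $(1-e^{-x})^{-1}\le1+1/x$, gives
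$$\dim V\le e^{s\lambda}\prod_j\prod_{l=1}^{b_j}\frac1{1-e^{-sl}}\le e^k\prod_j\prod_{l=1}^{b_j}\frac5{sl}=\frac{(5e\lambda/k)^k}{\prod_jb_j!}.$$
Since $5e<15$, we can let $X$ consist of $\dim V+1$ of the selected templates.

Some nonzero signed measure on $X$ annihilates $V$. Its positive and negative parts have equal mass, because $1\in V$. Normalize them, and permute the coordinates within each block uniformly at random. The resulting priors $\pi_\pm$ agree on all polynomials of degree at most $\lambda$.

**Indistinguishability.** Define a probability vector $\bar y$ as follows. On each block it is constant, equal to the last entry of that block at $z=0$. The entry $\bar y_0$ takes the remaining mass. Since $b_j-1\le2ka$, every $y$ in the support of $\pi_\pm$ satisfies $|y_i-\bar y_i|\le3a/(100k)$ for $i\ge1$. Hence
$$\sum_{i=0}^k\frac{(y_i-\bar y_i)^2}{\bar y_i}\le\Big(\frac{3a}{100}\Big)^2\Big(16+\frac87\Big)\le\frac\lambda{60m}.$$
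With $\Delta=\pi_+-\pi_-$, Cauchy–Schwarz gives
$$\|P_+-P_-\|_1^2\le\sum\frac{(P_+-P_-)^2}{\bar y^{\otimes m}}=\iint\Big(1+\sum_i\frac{(y_i-\bar y_i)(y'_i-\bar y_i)}{\bar y_i}\Big)^m d\Delta(y)\,d\Delta(y').$$
In the binomial expansion, terms of order at most $\lambda$ vanish. The rest is at most
$$4\sum_{j>\lambda}\binom mj\Big(\frac\lambda{60m}\Big)^j\le4\sum_{j>\lambda}(e/60)^j\le e^{-2\lambda}/4.$$
If $\lambda=m$, no terms remain and there is only one block, which proves item 3. ∎

## B Simulating an Accurate Estimator

We use the Bernstein–Szegő inequality (Boas 1954, §11.4). If $f\in L^1(\mathbb R)$ has Fourier transform supported in $[-\beta,\beta]$, then for every real $t$,
$$\|f+tf'\|_1\le\sqrt{1+t^2\beta^2}\,\|f\|_1.\tag{2}$$
It follows by scaling from the identity, valid for $\beta=1$ and $0<|\theta|<\pi/2$,
$$f\cos\theta+f'\sin\theta=\sum_{j\in\mathbb Z}\frac{(-1)^j\sin^2\theta}{(\theta+\pi j)^2}f(\cdot+\theta+\pi j),$$
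whose coefficients have absolute sum one.

For an integer $\kappa\ge2$, let $f_{\beta,\kappa}$ be the density proportional to $(\sin(ax)/(ax))^{2\kappa}$, where $a=\beta/(2\kappa)$. Its Fourier transform is supported in $[-\beta,\beta]$. The bound $\sin x/x\ge1-x^2/6$ gives $\int(\sin x/x)^{2\kappa}dx\ge\kappa^{-1/2}$. Hence $\xi\sim f_{\beta,\kappa}$ has mean zero and
$$\Pr(|\xi|\ge t)\le2\Big(\frac{2\kappa}{\beta t}\Big)^{2\kappa-1},\qquad \mathbb E\xi^2\le C\kappa^2/\beta^2.\tag{3}$$

**Lemma 8.** *If $n\ge8\beta$, then $n$ samples from $y$ simulate $y+\xi$, where the coordinates of $\xi$ are independent with density $f_{\beta,\kappa}$. The weight is $e^{32\beta^2/n}$ and the error is $e^{-n/2}$.*

*Proof.* Let $M=n/8$ and $J\sim\mathrm{Poisson}(M)$. Suppose first that $J$ samples are available. Their counts $n_i$ are independent $\mathrm{Poisson}(My_i)$ variables. Let $K$ have density $\bigotimes_i(1-\partial/M)^{n_i}f_{\beta,\kappa}$, where $\partial$ is differentiation.

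By (2), $\|K\|_1\le\vartheta^J$ with $\vartheta=\sqrt{1+\beta^2/M^2}\le\sqrt2$, so $\mathbb EK$ converges in $L^1$. In coordinate $i$, the expected Fourier multiplier is $\mathbb E(1-\mathrm it/M)^{n_i}=e^{-\mathrm ity_i}$. Thus $\mathbb EK$ is exactly the law of $y+\xi$.

Now replace $K$ by zero when $J>n$. The weight is at most $\vartheta^n\le e^{32\beta^2/n}$. The error is at most
$$\mathbb E[\vartheta^J\mathbf 1_{J>n}]\le e^{-n}\,\mathbb E(e\vartheta)^J=e^{-n+M(e\vartheta-1)}\le e^{-n/2}.\qquad∎$$

**Lemma 9.** *Suppose there are at most $m^4$ states and $0<\Lambda\le n$. Then $n$ samples simulate one call to an $\alpha$-probe with $\alpha=C\ell/\sqrt{n\Lambda}$, weight $e^{4\Lambda}$ and error $3m^{-5}$.*

*Proof.* Fix $(I,q)$. If $\alpha\sqrt q\ge q$, return $z=0$. Otherwise $\sqrt{qn\Lambda}\ge C\ell$, where we may take $C\ge20$.

**Amplifying the mass of $I$.** Set $s=\lfloor\min\{1/q,n/\Lambda\}\rfloor$ and $h=\lfloor(sq)^{-1/2}\rfloor$, so that $1/4\le sh^2q\le1$. For $u=y(I)$, define
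$$v=1-(1-u)^s,\qquad \psi(u)=\sin^2(h\arcsin\sqrt v)=\frac{1-T_h(1-2v)}2=\sum_{j=1}^ha_jv^j,$$
where $T_h$ is the Chebyshev polynomial. Let $\phi(u)=\psi(u)/u$, a polynomial. Let $\Psi(y)$ give mass $\phi(u)y_i$ to each $i\in I$ and mass $1-\psi(u)$ to a new symbol $\star$. This is a probability vector for every $y$.

We claim that $\psi'\ge c/q$ on $[0,q]$. There $dv/du\ge s/e$ and $v\le h^{-2}$. If $h=1$, then $d\psi/dv=1$. If $h\ge2$, then $\theta=\arcsin\sqrt v\le\pi/(3h)$, so
$$d\psi/dv=h\sin(2h\theta)/\sin(2\theta)\ge0.4h^2.$$
This proves the claim, and it follows that $\phi\ge c/q$ on $[0,q]$.

Suppose $y$ and $\tilde y$ have masses $u,\tilde u\le q$ on $I$, and let $\eta=\|\Psi(y)-\Psi(\tilde y)\|_\infty$. The coordinate $\star$ gives $|u-\tilde u|\le Cq\eta$. For $i\in I$,
$$\phi(u)|y_i-\tilde y_i|\le\eta+\tilde u|\phi(u)-\phi(\tilde u)|\le2\eta+\phi(u)|u-\tilde u|.$$
Therefore
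$$\max_{i\in I}|y_i-\tilde y_i|\le Cq\,\|\Psi(y)-\Psi(\tilde y)\|_\infty.\tag{4}$$

**Signed samples from $\Psi(y)$.** From $s$ samples, keep the first that lies in $I$, or $\star$ if none does. Repeat to obtain $X_1,\dots,X_h$. Put $\zeta=\sum_ja_j\mathbf 1\{X_1,\dots,X_j\in I\}$. The signed measure $\zeta\delta_{X_1}+(1-\zeta)\delta_\star$ has mean exactly $\Psi(y)$.

Its weight is 1 if $h=1$. In general it is at most $1+2\sum_j|a_j|=T_h(3)\le6^h$, since the $a_j$ alternate in sign.

Form $n'=\lfloor n/(sh)\rfloor$ independent signed samples. If $h>1$, then $s=\lfloor n/\Lambda\rfloor$. In either case the joint weight is at most $6^{2\Lambda}$. Moreover $n/(sh)\ge n\sqrt{q/s}$, so
$$n'\ge\tfrac12\max\{nq,\sqrt{qn\Lambda}\}\ge10\ell.$$

**Decoding.** Feed these samples to Lemma 8 with $\beta=\sqrt{qn\Lambda}/16$ and $\kappa=5\ell+1$. This simulates $\Psi(y)+\xi$ with total weight at most $6^{2\Lambda}e^{\Lambda/4}\le e^{4\Lambda}$ and error $m^{-5}$.

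By (3) and a union bound, $\|\xi\|_\infty\le2e\kappa/\beta$ except with probability $m^{-5}$. Define the probe using $\xi$ conditioned on this event, which adds at most $2m^{-5}$ to the error.

Choose a non-negative $\tilde y$ on $I$, of mass at most $q$, whose image $\Psi(\tilde y)$ is nearest to $\Psi(y)+\xi$ in $\ell_\infty$. If $y(I)\le q$, then (4) gives $|\tilde y_i-y_i|\le Cq\kappa/\beta$. This is at most $\alpha\sqrt q/2$ when the constant in $\alpha$ is large enough. Return $z_i=(\tilde y_i-\alpha\sqrt q/2)_+$. ∎

**Lemma 10.** *The output $\hat g$ of Algorithm 1 satisfies*
$$\mathbb E\min\{1,\|\hat g-y^\downarrow\|\}\le C\alpha^{3/4}\log^{1/4}(1/\alpha).$$

*Proof.* Let $u_l=y(I_l)$, and let $E_l$ be the event that $u_j\le2^{1-j}$ for all $j\le l$. On $E_l$, the probe at level $l$ has accuracy $\sigma_l$, so the members of each couple differ by at most $2\sigma_l$.

**The mass halves.** With independent signs,
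$$2^{l+1}u_{l+1}-2^lu_l\le2^l\sum_{\text{couples }\{i,i'\}}\pm(y_i-y_{i'}).$$
On $E_l$, the squared coefficients sum to at most $4^l\cdot2\sigma_lu_l\le C\sqrt\alpha$. By Hoeffding's inequality, the increment exceeds $1/L$ with probability at most $\exp(-c/(L^2\sqrt\alpha))$. Since $u_0=1$, a union bound gives $\Pr(E_L^c)\le C\alpha$.

Let $H_l$ be the sorted list of all values recorded before level $l$, together with $2^l$ copies of $y_i$ for each $i\in I_l$. Then $H_0=y^\downarrow$. Put $H_{L+1}=\hat g$. For $l<L$, we bound $\|H_{l+1}-H_l\|^2$ on $E_l$ by matching leftovers and couples separately.

**Leftovers.** A state in bin $j$ has probability at least $j\sigma_l$. So at most $1+\sqrt{2u_l/\sigma_l}$ bins are occupied. The leftovers contribute at most
$$2^l\sigma_l^2\big(1+\sqrt{2u_l/\sigma_l}\big)\le C2^{-l/4}\alpha^{3/2}.$$

**Couples.** Condition on the couples. Let $\mathbf a$ be the sorted probabilities of their members. Let $\mathbf a'$ be the sorted list containing each survivor's probability twice. Then $\|\mathbf a-\mathbf a'\|_\infty\le2\sigma_l$, and
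$$\|\mathbf a-\mathbf a'\|_1=\int_0^1\big|\#\{i:\mathbf a_i>x\}-\#\{i:\mathbf a'_i>x\}\big|\,dx.$$
The difference of counts is a sum of $\chi(x)$ independent signs, where $\chi(x)$ counts the couples with exactly one member above $x$. Also,
$$\int_0^1(x+\sigma_l)\chi(x)\,dx=\sum_{\text{couples}}|y_i-y_{i'}|\Big(\frac{y_i+y_{i'}}2+\sigma_l\Big)\le2\sigma_lu_l.$$
By Cauchy–Schwarz,
$$\mathbb E\|\mathbf a-\mathbf a'\|_1\le\int_0^1\sqrt{\chi(x)}\,dx\le\sqrt{2\sigma_lu_l\log(1+1/\sigma_l)}.$$
The expected contribution of the couples is therefore at most
$$2^l\cdot2\sigma_l\,\mathbb E\|\mathbf a-\mathbf a'\|_1\le C2^{-l/4}\alpha^{3/2}\sqrt{\log(1/\alpha)}.$$

**Last level.** On $E_L$ we have $0\le y_i-z_i\le\min\{\sigma_L,y_i\}$, so
$$\|H_{L+1}-H_L\|^2\le2^L\sigma_Lu_L\le C\alpha^{3/2}.$$
Jensen's inequality, the triangle inequality and the convergence of $\sum_l2^{-l/8}$ complete the proof. ∎

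**Lemma 11.** *Let $m\ge2$, $0<\lambda\le m$ and $d=\sqrt{m\lambda}$. With weight $e^\lambda$ and error $C/m$, $m$ samples simulate an estimator $\hat g$ such that, whenever $y^\downarrow\in\nabla_\nu$,*
$$\mathbb E\min\{1,\|\hat g-y^\downarrow\|\}\le C\ell^2\min\{d^{-3/4},\nu^{-1/4}/d\}.$$
*If $\lambda=m$ and $\nu\ge m^{-4/5}$, the right side can be replaced by $C\nu^{-1/4}/m$.*

*Proof.* We may assume that $m$ is large, since otherwise a constant output suffices.

**Reducing the number of states.** Hash the states independently into $m^4$ buckets, obtaining a vector $\tilde y$. Match each bucket's total with its largest entry, and match its other entries with zeros. If these other entries sum to $x$, the squared cost is at most $2x^2\le2\sum_{i\ne j}y_iy_j$, where the sum is over that bucket. Thus $\mathbb E\|\tilde y^\downarrow-y^\downarrow\|^2\le2m^{-4}$. If $\nu\ge1/m$, the template is unchanged except with probability $m^{-2}$. Both losses are negligible, so assume there are $m^4$ states.

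Fix a large constant $C_1$.

**Case $\nu<C_1\ell/d$.** Apply Lemma 9 with $n=\lfloor m/(3\ell)\rfloor$ and $\Lambda=\lambda/(12\ell)$. It gives $\alpha$-probes with $\alpha=C\ell^2/d$. If $\alpha>1/2$, a constant output suffices. Otherwise Algorithm 1 makes at most $3\ell$ calls, so it is simulated with weight $e^\lambda$ and error $C/m$. Lemma 10 bounds its estimation error by $C\ell^{7/4}d^{-3/4}$. In this case $d^{-3/4}\le C\ell^{1/4}\nu^{-1/4}/d$, which gives the claim.

**Case $\nu\ge C_1\ell/d$.** Use Lemma 8 with $\beta=d/8$ and $\kappa=5\ell+1$ to simulate $Z=y+\xi$. By (3), $\|\xi\|_\infty<\nu/4$ except with probability $C/m$. On this event, $y_i=0$ exactly when $Z_i<\nu/2$, and $y_i=y_j$ exactly when $|Z_i-Z_j|<\nu/2$.

Set the zero class to zero, average $Z$ over each other class, and sort. Output zero if these tests do not define a partition. Averaging over the true classes has expected squared error at most $r\,\mathbb E\xi_1^2$. The estimation error is therefore at most $C\kappa\nu^{-1/4}/d$. In this case $\nu^{-1/4}/d\le d^{-3/4}$, which gives the claim.

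For the last statement, use the second construction with $\kappa=13$. Since $\nu m\ge m^{1/5}$, (3) bounds the failure probability by $Cm^4(\nu m)^{-25}\le C/m$. ∎

## C Proofs of Main Theorems

### C.1 Proof of Theorem 4

**Lower bound.** Apply Lemma 7 with
$$k=\max\big\{1,\ \lfloor\min\{\lambda/1000,\ \sqrt d,\ (100\nu)^{-1/2}\}\rfloor\big\}.$$
Then $X\subset\nabla_\nu$, and its separation $\tau$ is at least $c\sqrt k/d\ge c\rho$. If $\lambda\ge1000$, then $|X_\pm|\le(5000e)^{\lambda/1000}\le N^{0.01}$.

Draw the $N$ transition vectors independently from one of the two priors. The two laws of the data have total variation distance at most $1/4$: either $\lambda=m$ and they coincide, or $Ne^{-\lambda}\le1$.

Under the respective priors, an estimate $\hat\mu$ has loss at least $\int\mathrm{dist}(x,X_\pm)\,d\hat\mu(x)$. These two quantities sum to at least $\tau$. The two expected losses therefore sum to at least $3\tau/4$, and one of them is at least $3\tau/8$.

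**Upper bound.** Sorting each empirical transition vector gives error at most $m^{-1/2}$. Put $k=\min\{\sqrt d,\nu^{-1/2}\}$ and $\varepsilon=C_2\ell^2\sqrt k/d$, with $C_2$ large. It remains to achieve error $C\varepsilon$ when $\varepsilon\le m^{-1/2}$, that is, when
$$\lambda\ge C_2^2\ell^4k.\tag{5}$$

Round the entries of each $g\in\nabla_\nu$ down to the grid $\{j^2\varepsilon^2:j\ge0\}$. Entry $i$ moves by at most $2\varepsilon\sqrt{g_i}$, so $g$ moves by at most $2\varepsilon$. A rounded vector has mass at most one. It therefore has at most $\min\{(3/\varepsilon^2)^{1/3},r\}\le Ck$ distinct positive values. There are at most $1/\varepsilon$ choices for each value and $1/\varepsilon^2$ for its multiplicity. So the rounded vectors form a net $\mathcal N$ with $\log|\mathcal N|\le Ck\ell\le\lambda/4$, by (5).

Apply Lemma 11 with $\lambda/8$ in place of $\lambda$, and map the output to its nearest point in $\mathcal N$. Let $K_j$ be the signed measure for pair $j$, and $Q_j$ the law it simulates. Write $\bar K$ and $\bar Q$ for their averages. Then $W(\bar Q,\mu)\le C\varepsilon$. By independence, Cauchy–Schwarz, $N\ge e^{\lambda-1}$ and (5),
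$$\mathbb E\|\bar K-\bar Q\|_1\le e^{\lambda/8}\sqrt{|\mathcal N|/N}+C/m\le e^{1/2-\lambda/4}+C/m\le C/m.$$
Let $\hat\mu$ be the probability measure on $\mathcal N$ nearest to $\bar K$ in $\|\cdot\|_1$. Then $\|\hat\mu-\bar Q\|_1\le2\|\bar K-\bar Q\|_1$. Since $\mathcal N$ has diameter at most 2 and $\varepsilon\ge1/m$, we obtain $\mathbb EW(\hat\mu,\mu)\le C\varepsilon$. ∎

### C.2 Proof of Theorem 5

**Lower bound.** Apply Lemma 7 with $\lambda=m$ and $k=\lfloor\min\{\sqrt m,(100\nu)^{-1/2}\}\rfloor$. This gives two distinct libraries in $\nabla_\nu$ with the same $\mathcal L_m$. Their template gap is at least $c\min\{m^{-3/4},\nu^{-1/4}/m\}$, which is at least $\tau$ when $m\le cH$.

For the other term, let $k=\lfloor(200\nu)^{-1/2}\rfloor$. Take a template $y$ with $k+1$ positive entries, all distinct, and ranking gap $2\nu$, as in Lemma 7. Add a sufficiently small nonzero constant to $\prod_{i=0}^k(x-y_i)$. The new roots are real and positive, and their elementary symmetric polynomials of degrees $1,\dots,k$ are unchanged. They form a different template in $\nabla_\nu$. By (1), the two one-template libraries have the same $\mathcal L_k$, so $m^*>k$.

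**Upper bound.** Choose $n$ so that Lemma 11, with $m=\lambda=n$, has estimation error at most $\tau/20$ and simulation error at most $1/10$. In general, $n=\lceil CH\log^3(1/\tau)\rceil$ works. When $\tau=\nu=\omega$, the last statement of the lemma allows $n=\lceil C\omega^{-5/4}\rceil$.

Let $\mu$ have support $X\subset\nabla_\nu$ and template gap $\tau$. Regard all templates as vectors on $\lfloor1/\nu\rfloor$ states. Map the simulated estimate to its nearest point in $X$. For $x\in X$, the function $y\mapsto\mathbb E_yK(\{x\})$ is a polynomial of degree at most $n$. Let $P_x$ be its average over permutations of $y$.

If $y^\downarrow=x'\in X$, Markov's inequality shows that the simulated output is $x'$ with probability at least $9/10$. Hence
$$\sum_{x\in X}\big|P_x(x')-\mathbf 1\{x=x'\}\big|\le\tfrac2{10}+\tfrac1{10}<1.$$
The matrix $(P_x(x'))$ is therefore invertible. Linear combinations of the $P_x$ give symmetric polynomials $L_x$ of degree at most $n$ with $L_x(x')=\mathbf 1\{x=x'\}$ on $X$.

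Let $p_j(y)=\sum_iy_i^j$. Two templates in $\nabla_\nu$ have at most $2r$ distinct positive values between them. By the Vandermonde determinant, they are equal if $p_1,\dots,p_{2r}$ agree. So the non-negative symmetric polynomial
$$F(y)=\Big(1-\sum_{x\in X}L_x(y)\Big)^2+\sum_{x\in X}L_x(y)^2\sum_{j=1}^{2r}\big(p_j(y)-p_j(x)\big)^2$$
vanishes in $\nabla_\nu$ exactly on $X$. Its degree is at most $2n+4r$.

Suppose $m\ge2n+4r$ and a library $\mu'$ in $\nabla_\nu$ has $\mathcal L_m(\mu')=\mathcal L_m(\mu)$. By (1), $\int F\,d\mu'=0$, so $\mu'$ is supported on $X$. Integrating each $L_x$ gives $\mu'=\mu$. Thus $m^*\le2n+4r$, which proves both upper bounds. ∎

### C.3 Proof of Corollary 6

**(a)** The class $\mathcal C(\omega,w)$ is compact. On it, $\mathcal L_m$ is continuous, and it is injective by Theorem 5. Its inverse is therefore uniformly continuous. Choose $\hat\mu\in\mathcal C(\omega,w)$ so that $\mathcal L_m(\hat\mu)$ is nearest to the observed law of sorted counts.

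Fix $\eta<\omega/4$. For large $N$, uniformly in $\mu$, we have $W(\hat\mu,\mu)\le w\eta$ with probability $1-\delta/2$. Each true template is then within $\eta$ of an estimated one. The two have the same support size, because positive entries are at least $\omega$.

Take $C\omega^{-2}\log(2SA/\delta)$ samples from each target pair. By McDiarmid's inequality, with probability $1-\delta/2$ every empirical transition vector is within $\omega/4$ of the truth.

By the two gap conditions, the distinct rearrangements of the estimated templates form an $\omega$-separated set. Rounding each empirical vector to this set therefore selects the member within $\eta$ of the truth. Its $\ell_1$ error is at most $\eta/\sqrt\omega$. By the simulation lemma, an optimal policy of the rounded MDP loses at most $2\eta/(\sqrt\omega(1-\gamma)^2)$. This is at most $\epsilon$ for small $\eta$.

**(b)** Apply Lemma 7 with $\lambda=m$ and $k=\lfloor\min\{\sqrt m,(200\omega)^{-1/2}\}\rfloor$. For $m\le c\omega^{-5/4}$, both gaps of $X$ are at least $2\omega$.

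Let $E$ be the span of $\mathcal L_m(\delta_{y^\downarrow})$ over probability vectors $y$ on $k+1$ states. After substituting $y_0=1-\sum_{i\ge1}y_i$, each coordinate is a symmetric polynomial of degree at most $m$ in $k$ variables. So $\dim E<|X|$.

Since the map is polynomial, the image of every nonempty open subset of the simplex spans $E$. We can thus move the members of $X$ one at a time, by arbitrarily small amounts, until their images span $E$. Both gaps remain at least $\omega$.

For $\theta\in[0.6,0.7]$, let $\pi_\theta$ put equal mass on the templates $(1)$ and $(\theta,1-\theta)$. Write
$$\mathcal L_m(\pi_\theta)=\sum_{x\in X}c_x(\theta)\,\mathcal L_m(\delta_x),$$
with coefficients bounded uniformly in $\theta$. They sum to one, by comparing total masses. For small enough $w$, independent of $\theta$, the library
$$\mu_\theta=2w\,\pi_\theta+\sum_{x\in X}\Big(\frac1{|X|}-2w\,c_x(\theta)\Big)\delta_x$$
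belongs to $\mathcal C(\omega,w)$. The added templates are separated from $X$ and from each other by their largest entries.

The law $\mathcal L_m(\mu_\theta)$ does not depend on $\theta$. If each source pair has uniformly random state labels, the source data therefore carry no information about $\theta$.

The target has a start state with reward zero and three absorbing states with rewards $1$, $0$ and $0.65$. The first action leads to reward $1$ with probability $\theta$, and to reward $0$ otherwise. The second leads to reward $0.65$.

Take $\theta=0.65\pm6\epsilon(1-\gamma)$. The two action values differ by at least $3\epsilon$, so an $\epsilon$-optimal policy reveals the sign. Each target sample contributes $O(\epsilon^2(1-\gamma)^2)$ to the Kullback–Leibler divergence between the two cases. By Pinsker's inequality, success with probability $3/4$ in both cases requires $\Omega(\epsilon^{-2}(1-\gamma)^{-2})$ samples. ∎
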